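# Sharp lower bounds for the rank decay of Sinkhorn attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure self-attention loses rank with depth. For doubly stochastic attention normalized by Sinkhorn's algorithm, Lapenna, Fioresi and Gharesifard bound the residual from above when the logits are small. We bound it from below, for every input and for logits of any size. If the query–key matrix is symmetric positive definite, each singular value of the residual dominates an explicit scalar recursion at every depth. This bound is the exact infimum, and Gaussian tokens approach it. We also determine which weights admit such guarantees. The norm of the residual has a lower bound independent of sequence length exactly when the query–key matrix has positive definite symmetric part. In dimension at least three, the rank of every residual is preserved exactly when that matrix is also symmetric. Finally, we bound products of attention matrices along paths from below, and show that softmax satisfies none of these quantitative bounds.

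## 1 Introduction

Self-attention replaces each token by a weighted average of tokens, and repeated averaging can make all tokens equal. Dong et al. (2021) measure this rank collapse by the residual, the part of the token matrix that varies between rows. For pure softmax attention they obtain an upper bound that decays doubly exponentially with depth.

Sander et al. (2022) replace softmax by Sinkhorn normalization, which makes the attention matrix doubly stochastic. Lapenna et al. (2026) linearize the Sinkhorn operator at zero and derive a doubly exponential upper bound for this model too. They ask whether the bound can be tightened. They also find that products of trained Sinkhorn attention matrices keep more rank than their softmax counterparts, and that the advantage disappears for independent random matrices. Both matters call for lower bounds.

Earlier results against collapse use additional components or special inputs. Joseph et al. (2024) use sufficiently strong skip connections, Wu et al. (2024) use layer normalization, and Chen et al. (2025) treat tokens close to a simplex. Konda (2026) computes the leading cubic term of softmax attention near a collapsed input. We know of no earlier lower bound for pure self-attention that holds for every input.

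The closest mathematical work is in optimal transport. Gaussian entropic transport has a closed form (Janati et al., 2020), which Castin et al. (2025) use to study Sinkhorn attention on Gaussian inputs. Zou et al. (2026) prove that Gaussians are extremal for self-couplings under a mutual information constraint, with applications to lossy compression. Lemma 2 below expresses the same extremal principle for the penalized problem that Sinkhorn's algorithm solves. We claim no priority for that principle, and we prove the form we need directly.

This paper makes three contributions.

1. For positive query–key matrices, we replace the linearization of Lapenna et al. by a global matrix inequality. We determine the fastest possible decay at every depth: of each singular value for one head, and of the Frobenius norm for several heads (Theorems 1–3).
2. We classify arbitrary query–key matrices by the guarantee they admit (Theorem 4). The bound on the norm extends to nonsymmetric matrices. The bound on individual singular values does not: under an arbitrarily small asymmetry, one layer flattens a suitable antiprism exactly.
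3. We prove a lower bound for attention paths that accounts for correlation between layers, and give softmax counterexamples (Section 4).

## 2 Preliminaries

The rows of $X\in\mathbb R^{n\times d}$ are the tokens. Let $J=\frac1n\mathbf 1\mathbf 1^\top$ and $\mathrm{res}(X)=(I-J)X$. We write $|\cdot|$ for the Euclidean norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Set

$$
r_k(X)=\frac{\sigma_k(\mathrm{res}(X))}{\sqrt n},\qquad \bar r(X)=\frac{\|\mathrm{res}(X)\|_F}{\sqrt{nd}} .
$$

Thus $r_k(X)$ is the standard deviation of the tokens along their $k$-th principal direction.

For $A\in\mathbb R^{n\times n}$, $\mathrm{Sinkhorn}(A)$ is the unique doubly stochastic matrix with entries $a_ie^{A_{ij}}b_j$, where $a_i,b_j>0$ (Sinkhorn, 1964). Adding constants to rows or columns of $A$ does not change it. If $A$ is symmetric, uniqueness makes $P=\mathrm{Sinkhorn}(A)$ symmetric, so $P_{ij}=\sqrt{P_{ij}P_{ji}}=u_iu_je^{A_{ij}}$ for a positive vector $u$. The matrix $\mathrm{Sinkhorn}(A)$ also attains the following maximum over doubly stochastic matrices (Cuturi, 2013):

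$$
V(A)=\max_{\Pi}\Big\{\langle A,\Pi\rangle-\sum_{i,j}\Pi_{ij}\log(n\Pi_{ij})\Big\}. \tag{1}
$$

The subtracted sum is nonnegative and vanishes at $\Pi=J$.

A head computes $\mathrm{SA}_h(X)=PXW_V$, where $P=\mathrm{Sinkhorn}(XWX^\top)$ and $W=W_QW_K^\top/\sqrt{d_{qk}}$ is the query–key matrix. We omit biases because they change neither $P$ nor the residual. With $R=\mathrm{res}(X)$, shift invariance and $PJ=JP=J$ give

$$
P=\mathrm{Sinkhorn}(A),\qquad A=RWR^\top,\qquad \mathrm{res}(\mathrm{SA}_h(X))=PRW_V. \tag{2}
$$

A layer with $H$ heads computes $[P_1XW_{V,1},\dots,P_HXW_{V,H}]\,W_O$. A network $\mathrm{SAN}$ is a composition of $L$ layers, whose weights may differ.

Fix $\kappa,\nu>0$. We call a head **$(\kappa,\nu)$-positive** if $W$ is symmetric, $W\succeq\kappa I$, and $W_V\in\mathbb R^{d\times d}$ satisfies $\sigma_d(W_V)\ge\nu$. Tied weights $W_Q=W_K$ of rank $d$ give such a $W$.

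Our bounds use the functions

$$
\rho(s)=\frac{2s}{1+\sqrt{1+4s^2}},\qquad F(r)=\nu\,r\,\rho(\kappa r^2).
$$

We write $F^L$ for the $L$-fold iterate of $F$. The function $\rho$ is the inverse of the convex increasing function $c\mapsto c/(1-c^2)$ on $[0,1)$. Hence it is increasing and concave, and for $s>0$ and $0\le\tau\le1$,

$$
s\rho(s)^2=s-\rho(s),\qquad \frac{s}{1+s^2}\le\rho(s)\le s,\qquad 1-\rho(s)\le\frac1{2s},\qquad \rho(\tau s)\ge\tau\rho(s). \tag{3}
$$

We consider two questions.

1. Given the singular values of $\mathrm{res}(X)$, how small can those of $\mathrm{res}(\mathrm{SAN}(X))$ be?
2. Which weights and which normalizations admit a positive lower bound?

## 3 Main theoretical results

We begin with one layer. Full proofs are in the appendices.

**Theorem 1 (Single-head, single-layer).** *Let $W$ be symmetric positive semidefinite and put $\bar P=P-J$. For every input,*

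$$
\boxed{\ \frac An\preceq\bar P\,(I-\bar P^2)^{-1}=\bar P+\bar P^3+\bar P^5+\cdots\ } \tag{4}
$$

*In particular, $\sigma_{k+1}(P)\ge\rho(\sigma_k(A)/n)$ for $1\le k<n$. If the head is $(\kappa,\nu)$-positive, then for every $k\le d$,*

$$
\boxed{\ r_k(\mathrm{SA}_h(X))\ge F(r_k(X))\ } \tag{5}
$$

Since $A$ has zero row and column sums, Lemma 1 of Lapenna et al. reads $\bar P=A/n+o(\|A\|)$ as $A\to0$. Inequality (4) is a one-sided version that holds at every scale. Iterating (5) loses nothing.

**Theorem 2 (Single-head, multi-layer).** *Let each of the $L$ layers be a $(\kappa,\nu)$-positive head. For every input and every $k\le d$, with $r=r_k(X)$,*

$$
\boxed{\ r_k(\mathrm{SAN}(X))\ \ge\ F^L(r)\ \ge\ \min\{1,\nu\rho(\kappa r^2)\}^{\frac{3^L-1}{2}}\;r\ } \tag{6}
$$

*The first inequality is sharp for all $k$ and $L$ simultaneously. Take $W=\kappa I$ and $W_V=\nu I$ in every layer. For any $t_1\ge\dots\ge t_d>0$ there are inputs $X_m$ of length $m^d$ with $r_k(X_m)=t_k$ and $r_k(\mathrm{SAN}(X_m))\to F^L(t_k)$ as $m\to\infty$.*

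The theorem covers three regimes.

**Small residuals.** Put $\beta=\kappa\nu\sqrt{d_{qk}}$ and $s=\kappa r_1(X)^2$. If $\nu s\le1$, then (3) and (6) give

$$
\|\mathrm{res}(\mathrm{SAN}(X))\|_2\ge\left(\frac{\beta}{(1+s^2)\,n\sqrt{d_{qk}}}\right)^{\frac{3^L-1}{2}}\|\mathrm{res}(X)\|_2^{3^L}. \tag{7}
$$

For $W=\kappa I$ and $W_V=\nu I$, this $\beta$ is the weight constant of Lapenna et al. Their single-head upper bound has the same form, with coefficient $\lambda\beta/\sqrt{nd_{qk}}$ and $\lambda\le1$. Substituting their linearization directly into (2) gives the upper coefficient $(1+o(1))\beta/(n\sqrt{d_{qk}})$ as $R\to0$ with $n$ fixed. By (7), for these weights the leading coefficient can be lowered no further on any family of nonconstant inputs.

**Large residuals.** For $\nu=1$, the first identity in (3) gives $F(r)^2\ge r^2-1/\kappa$. Therefore

$$
r_k(\mathrm{SAN}(X))^2\ge r_k(X)^2-L/\kappa .
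$$

Each layer removes at most $1/\kappa$ from each principal variance, whatever the sequence length.

**No collapse.** Suppose $\nu>1$ and $\kappa r_k(X)^2\ge\nu/(\nu^2-1)$. Then $r_k(\mathrm{SAN}(X))\ge r_k(X)$ at every depth, without skip connections. Below this threshold $F^L(r)\to0$, so no positive bound is uniform in both depth and input.

With several heads, the query–key matrices may have low rank. We need a condition on the output map, because heads could otherwise cancel.

**Theorem 3 (Multi-head, multi-layer).** *In each layer, let $[W_{V,1},\dots,W_{V,H}]$ be an orthogonal $d\times d$ matrix, and let $W_O\in\mathbb R^{d\times d}$ satisfy $\sigma_d(W_O)\ge\nu$. Let the query–key matrix $W^{(h)}$ of each head be symmetric with $W^{(h)}\succeq\kappa W_{V,h}W_{V,h}^\top$. For every input,*

$$
\boxed{\ \bar r(\mathrm{SAN}(X))\ge F^L(\bar r(X))\ }
$$

*For every depth, every choice of head sizes and every value of $\bar r(X)$, this is the infimum over such networks and inputs.*

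The hypothesis allows $d_{qk}=d/H$, with $W_{Q,h}=W_{K,h}$ proportional to $W_{V,h}$. The bound does not depend on $H$.

We now drop all assumptions on $W$.

**Theorem 4 (Arbitrary query and key weights).** *Let $W\in\mathbb R^{d\times d}$, $S=(W+W^\top)/2$ and $P=\mathrm{Sinkhorn}(XWX^\top)$.*

*(i) If $S\succeq\kappa I$ with $\kappa>0$, then every input satisfies*

$$
\boxed{\ \bar r(PX)\ge\frac{\kappa}{2\|W\|_2}\,\rho\big(\kappa\,\bar r(X)^2\big)\,\bar r(X)\ }
$$

*(ii) If $S$ is not positive definite, then for every $n\ge2$ and $r>0$ some input has $\bar r(X)=r$ and $\bar r(PX)\le r/(n-1)$.*

*(iii) Let $d\ge3$. Then $\operatorname{rank}\mathrm{res}(PX)=\operatorname{rank}\mathrm{res}(X)$ for all $n$ and $X$ if and only if $W$ is symmetric positive definite. For any other $W$, the rank drops on inputs with arbitrarily small logits.*

Part (i) iterates as in (6), with $\nu$ replaced by $\nu\kappa/(2\|W\|_2)$. It therefore gives a doubly exponential lower bound on an open set of weights. Part (iii) shows that for $d\ge3$, symmetry and positive definiteness are necessary for any positive bound of the form (5).

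### 3.1 Proof sketch

**An uncertainty inequality.** The lower bounds rest on two lemmas, proved in Appendix A.

**Lemma 1.** *Let $K\in\mathbb R^{n\times q}$, $P=\mathrm{Sinkhorn}(KK^\top)$, $w\in\mathbb R^q$ and $z=Kw$. Then $0\preceq P\preceq I$, and for every $y\in\mathbb R^n$,*

$$
(y^\top z)^2\le(y^\top Py)\,\big(z^\top Pz+n|w|^2\big). \tag{8}
$$

**Lemma 2.** *In (2), let $W$ be symmetric with $W\succeq\kappa vv^\top$, and put $z=Rv$. Then*

$$
z^\top Pz\ge\rho(\kappa|z|^2/n)\,|z|^2,\qquad |Pz|\ge\rho(\kappa|z|^2/n)\,|z| .
$$

For Lemma 1, we write $P$ as a Gram matrix of exponential features and differentiate the features in the direction $w$. Because the rows of $P$ sum to one, the sum of these derivatives has inner product exactly $z_i$ with the $i$-th feature. Cauchy–Schwarz then gives (8).

**Proof details.** Lemma 2 holds in every direction, so the min–max principle turns it into a bound for every singular value. For sharpness, we show that a layer acts on nearly Gaussian tokens as multiplication by $\nu\rho$. The output is again nearly Gaussian, and near equality passes from layer to layer.

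For Theorem 4(iii), we place the tokens on a regular polygon and displace them alternately up and down. A skew part in $W$ makes the alternating eigenvalue of the polygon's attention matrix negative. The displacement contributes positively, and we choose its size so that the two effects cancel.

## 4 Attention paths and comparison with softmax

### 4.1 Rank along attention paths

Lapenna et al. measure $\sigma_2(\Pi)/\sigma_1(\Pi)$ for products $\Pi$ of attention matrices taken from different layers. The next bound makes no assumption on what happens between those layers. It therefore allows skip connections, feed-forward blocks and normalization.

**Theorem 5 (Attention paths).** *Let $X_1,\dots,X_t$ be any token matrices of length $n$, and let $P_i=\mathrm{Sinkhorn}(X_iW_iX_i^\top)$ with symmetric $W_i\succeq\kappa v_iv_i^\top$. Suppose $z_i=\mathrm{res}(X_i)v_i\ne0$, and put $y_i=z_i/|z_i|$ and $s_i=\kappa|z_i|^2/n$. Then $\Pi=P_t\cdots P_1$ satisfies*

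$$
\frac{\sigma_2(\Pi)}{\sigma_1(\Pi)}\ge1-\sum_{i=2}^t|y_i-y_{i-1}|-\Big(\sum_{i=1}^t\frac1{2s_i}\Big)^{1/2}.
$$

A single feature of large variance that changes slowly between layers thus keeps the whole product away from rank one.

The drift term cannot be removed. Take $d=1$, $W=1$ and two equal clusters at $\pm\sqrt s$, so that $P=J+\tanh(s)\,yy^\top$. Relabel the tokens of a second copy uniformly at random. Then $\sigma_2(P_2P_1)\le|y_1^\top y_2|$, and $\mathbb E(y_1^\top y_2)^2=1/(n-1)$.

### 4.2 Softmax has no such lower bound

**Proposition 1.** *Take $W=W_V=I$ and normalize by row softmax.*

*(a) Every input has translates, with the same residual, for which the attention matrix tends to a matrix with equal rows and the output residual tends to zero.*

*(b) For $d=2$ there are inputs with mean zero and $r_1,r_2\to1$ as $n\to\infty$, whose outputs satisfy $r_2\le e^2n^{-2}$.*

Part (a) rules out softmax versions of the bounds in Theorems 1–5. Part (b) shows that centering the tokens does not restore (5). On those same inputs, Sinkhorn attention keeps $r_2\ge\frac{\sqrt5-1}{2}-o(1)$.

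## 5 Limitations

1. **Sharpness.** Theorems 2 and 3 are sharp over all sequence lengths. We do not determine the optimum at fixed $n$, the best constant in Theorem 4(i), or the case $d=2$ of Theorem 4(iii).
2. **Trained models.** Trained query–key matrices need not be positive. Section 4 proves a separation from softmax, but does not show that this mechanism causes the gap seen in experiments.
3. **Finitely many iterations.** The theorems concern exact Sinkhorn normalization. Observation 1 in Appendix A gives a version for truncated iterations.

## 6 Conclusion

With positive query–key matrices, the fastest possible rank decay of Sinkhorn attention is that of Gaussian tokens, at every depth and for every singular value. This identifies how far the known single-head upper bound can be lowered, and gives a guarantee that softmax lacks. For general weights, a positive definite symmetric part is exactly what protects the norm of the residual. In dimension at least three, protecting its rank also requires symmetry.

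## Appendix A. The uncertainty inequality

We use the positive random features of Choromanski et al. (2021). The Hilbert space view of symmetric Sinkhorn scaling appears in Feydy et al. (2019) and Lavenant et al. (2024). For $y=z$, the computation is the classical uncertainty relation $|\langle a^2\rangle|^2\le\langle a^*a\rangle(\langle a^*a\rangle+1)$ for an annihilation operator $a$.

**Proof of Lemma 1.** Let $k_i$ be the rows of $K$, so that $P_{ij}=u_iu_je^{k_i\cdot k_j}$ and $z_i=k_i\cdot w$. For $g\sim N(0,I_q)$, define

$$
\phi_i=u_i\,e^{g\cdot k_i-|k_i|^2/2},\qquad \psi=\sum_j(g\cdot w-z_j)\,\phi_j .
$$

Completing the square shows that, for every polynomial $f$,

$$
\mathbb E[\phi_i\phi_jf(g)]=P_{ij}\,\mathbb E f(g+k_i+k_j).
$$

Taking $f=1$ shows that $P$ is a Gram matrix. It is also doubly stochastic, so $0\preceq P\preceq I$. The same identity gives

$$
\mathbb E[\phi_i\psi]=\sum_jP_{ij}\,\mathbb E[g\cdot w+z_i]=z_i
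$$

and

$$
\mathbb E[\psi^2]=\sum_{i,j}P_{ij}\,\mathbb E[(g\cdot w+z_j)(g\cdot w+z_i)]=n|w|^2+z^\top Pz .
$$

Cauchy–Schwarz applied to $\sum_iy_i\phi_i$ and $\psi$ is (8). ∎

**Proof of Lemma 2.** Assume $z\ne0$. Write $W=\kappa vv^\top+BB^\top$, and set $K=R\,[\sqrt\kappa\,v,\ B]$ and $w=e_1/\sqrt\kappa$. Then $A=KK^\top$ and $Kw=z$.

Put $c=z^\top Pz/|z|^2\in[0,1]$ and $s=\kappa|z|^2/n$. Inequality (8) with $y=z$ reads $1\le c(c+1/s)$. This is $s(1-c^2)\le c$, so $c\ge\rho(s)$. The second claim follows from $z^\top Pz\le|z||Pz|$. ∎

**Observation 1 (Truncated iterations).** Consider a $(\kappa,\nu)$-positive head, and stop Sinkhorn's algorithm after any row normalization. Softmax is the first such iterate. The resulting matrix satisfies $p_iP_{ij}=u_iu_je^{x_i^\top Wx_j}$, where $p_i=u_i\sum_ju_je^{x_i^\top Wx_j}$. Scale $u$ so that $\sum_ip_i=1$. Then $p$ is the stationary distribution of $P$.

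Centering the tokens at their $p$-mean changes only $u$ in this representation. Repeating the two proofs with the Gram matrix $(p_iP_{ij})$ gives $\mathbb E[\phi_i\psi]=p_iz_i$ and $\mathbb E[\psi^2]=|w|^2+\sum_ip_iz_i(Pz)_i$. Hence, for $z=Xv$ with $|v|=1$,

$$
\mathrm{Var}_p(Pz)\ge\rho\big(\kappa\,\mathrm{Var}_p(z)\big)^2\,\mathrm{Var}_p(z).
$$

If $\eta^{-1}\le np_i\le\eta$ for all $i$, then variances under $p$ and under the uniform law differ by a factor of at most $\eta$. The min–max argument of Appendix C then gives (5) with $F(r)$ replaced by $\nu\eta^{-1}r\rho(\kappa r^2/\eta)$. The role of double stochasticity is to make $p$ uniform.

## Appendix B. Nearly Gaussian tokens

Convergence in the Wasserstein distance $\mathcal W_2$ is equivalent to weak convergence together with convergence of second moments. It implies uniform integrability of $x^2$.

**Lemma 3.** *Let $x=x^{(m)}\in\mathbb R^m$ have empirical law $\mu_m$, and suppose $\mu_m\to\gamma=N(0,s)$ in $\mathcal W_2$, with $s>0$. Let $P=\mathrm{Sinkhorn}(xx^\top)$. Then $\frac1m|Px-\rho(s)x|^2\to0$.*

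**Proof.** Write $\rho=\rho(s)$.

*Step 1: the couplings converge.* The measure $\Gamma_m=\frac1m\sum_{i,j}P_{ij}\delta_{(x_i,x_j)}$ has both marginals $\mu_m$. It equals $e^{xy}\,\alpha_m\otimes\alpha_m$, where $\alpha_m=m^{-1/2}\sum_iu_i\delta_{x_i}$. The sequence is tight, so let $\Gamma$ be the weak limit of a subsequence.

For $0\le f\in C_c(\mathbb R)$, the numbers $\alpha_m(f)^2=\int f(x)f(y)e^{-xy}\,d\Gamma_m$ converge along this subsequence. Thus $\alpha_m$ converges vaguely to a Radon measure $\alpha$, and $\Gamma=e^{xy}\,\alpha\otimes\alpha$. Taking a marginal gives $\gamma=Z\alpha$, where $Z(x)=\int e^{xy}\,d\alpha(y)$ is positive and finite $\alpha$-almost everywhere.

Let $\Gamma_*$ be the bivariate Gaussian law with marginals $\gamma$ and correlation $\rho$. The coefficient of $xy$ in its log density is $\rho/(s(1-\rho^2))=1$. So it has the same form: $\Gamma_*=e^{xy}\,\alpha_*\otimes\alpha_*$, with $\gamma=Z_*\alpha_*$.

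For $g\sim N(0,1)$ we have $e^{xy}=\mathbb E[e^{gx-x^2/2}e^{gy-y^2/2}]$. Since $\Gamma$ and $\Gamma_*$ have mass one, Tonelli's theorem and Cauchy–Schwarz give $\iint e^{xy}\,d\alpha\,d\alpha_*\le1$. This integral equals both $\int(Z_*/Z)\,d\gamma$ and $\int(Z/Z_*)\,d\gamma$. As $t+1/t>2$ for positive $t\ne1$, we get $Z=Z_*$ almost everywhere. Hence $\Gamma=\Gamma_*$, and the whole sequence converges to $\Gamma_*$.

*Step 2: the conditional means converge.* Define

$$
T_m(x)=\frac{\int ye^{xy}\,d\alpha_m(y)}{\int e^{xy}\,d\alpha_m(y)} .
$$

Then $T_m(x_i)=(Px)_i$. The derivative of $T_m$ is a variance, so $T_m$ is nondecreasing. For $f\in C_c(\mathbb R)$, Step 1 and the bounded second moments give

$$
\int fT_m\,d\mu_m=\int f(x)\,y\,d\Gamma_m\longrightarrow\rho\int f(x)\,x\,d\gamma .
$$

Choosing a nonzero $f\ge0$ supported in $[a,a+\delta]$ gives $\limsup T_m(a)\le\rho\cdot(a+\delta)$. The interval $[a-\delta,a]$ gives the matching lower bound. So $T_m(x)\to\rho x$ pointwise, and by monotonicity uniformly on compact sets.

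For the tails, use Jensen's inequality and $1_{|x|>M}\,y^2\le1_{|x|>M}\,x^2+1_{|y|>M}\,y^2$:

$$
\int_{|x|>M}T_m^2\,d\mu_m\le\int_{|x|>M}y^2\,d\Gamma_m\le2\int_{|x|>M}x^2\,d\mu_m .
$$

The right side tends to zero as $M\to\infty$, uniformly in $m$. Therefore $\int|T_m(x)-\rho x|^2\,d\mu_m\to0$. ∎

## Appendix C. Proofs of the main theoretical results

**Proof of Theorem 1.** Write $A=KK^\top$ with $K=RW^{1/2}$. The matrix $P$ is positive semidefinite and has positive entries. By the Perron–Frobenius theorem, the eigenvalues of $\bar P$ lie in $[0,1)$. Let $M=\bar P(I-\bar P^2)^{-1}$. Its pseudoinverse is $M^+=\bar P^+-\bar P$.

Fix $x\in\mathbb R^n$, and set $w=K^\top x/n$ and $z=Kw=Ax/n$. Then $n|w|^2=x^\top z\ge0$ and $z\perp\mathbf 1$. Taking $y\in\ker P$ in (8) shows $z\perp\ker P$. So $z$ lies in the range of $\bar P$, which is also the range of $M$.

Now take $y=\bar P^+z$, for which $y^\top Py=y^\top z=z^\top\bar P^+z$. Inequality (8) gives $z^\top M^+z\le x^\top z$. By Cauchy–Schwarz,

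$$
(x^\top z)^2\le(x^\top Mx)(z^\top M^+z)\le(x^\top Mx)(x^\top z).
$$

Hence $x^\top Ax/n\le x^\top Mx$, which is (4). Comparing ordered eigenvalues gives $\sigma_k(A)/n\le c/(1-c^2)$ for $c=\sigma_k(\bar P)=\sigma_{k+1}(P)$. This is the stated bound on $\sigma_{k+1}(P)$.

For (5), let $E$ be the span of the top $k$ right singular vectors of $R$. Every unit vector $v\in E$ satisfies $|Rv|\ge\sigma_k(R)$ and $W\succeq\kappa vv^\top$. Lemma 2 gives

$$
|PRv|\ge\rho\big(\kappa\sigma_k(R)^2/n\big)\,\sigma_k(R).
$$

By the min–max principle, $\sigma_k(PR)$ satisfies the same bound. Finally, $\sigma_k(PRW_V)\ge\nu\,\sigma_k(PR)$. ∎

**Proof of Theorem 2.** Since $F$ is increasing, iterating (5) gives the first inequality. Put $q=\min\{1,\nu\rho(\kappa r^2)\}$. For $0\le\tau\le1$, (3) gives $F(\tau r)\ge\tau^3F(r)\ge q\tau^3r$. The second inequality follows by induction on $L$.

For sharpness, take centered vectors $\xi^1,\dots,\xi^d\in\mathbb R^m$. Their *grid* is the input with $m^d$ tokens $(\xi^1_{i_1},\dots,\xi^d_{i_d})$. Its columns are centered and orthogonal, so its values $r_k$ are the numbers $|\xi^k|/\sqrt m$ in decreasing order.

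For $W=\kappa I$, the entrywise exponential of the logits is a Kronecker product. By uniqueness of the scaling, $P=\bigotimes_kP^{(k)}$ with $P^{(k)}=\mathrm{Sinkhorn}(\kappa\,\xi^k\xi^{k\top})$. The output of the layer is therefore the grid of the centered vectors $\nu P^{(k)}\xi^k$.

Choose $\xi^k$ with $|\xi^k|^2=mt_k^2$ and with empirical law tending to $N(0,t_k^2)$ in $\mathcal W_2$. Recentered and rescaled Gaussian samples have these properties almost surely. By Lemma 3 applied to $\sqrt\kappa\,\xi^k$, the empirical law of $\nu P^{(k)}\xi^k$ tends to $N(0,F(t_k)^2)$ in $\mathcal W_2$. By induction, the limit after $L$ layers is $N(0,F^L(t_k)^2)$. Since $F$ preserves order, $r_k(\mathrm{SAN}(X_m))\to F^L(t_k)$. ∎

**Proof of Theorem 3.** Consider one layer, with output $X'$. Let $v_1,\dots,v_d$ be the columns of $[W_{V,1},\dots,W_{V,H}]$, and let $h(j)$ be the head containing $v_j$. Then $W^{(h(j))}\succeq\kappa v_jv_j^\top$. The numbers $b_j=|Rv_j|^2/n$ have average $\bar r(X)^2$. By Lemma 2,

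$$
\bar r(X')^2\ge\frac{\nu^2}{nd}\sum_j|P_{h(j)}Rv_j|^2\ge\frac1d\sum_jF\big(\sqrt{b_j}\big)^2 .
$$

By (3), $F(\sqrt b)^2=\nu^2\big(b-\rho(\kappa b)/\kappa\big)$, which is convex in $b$. Jensen's inequality gives $\bar r(X')\ge F(\bar r(X))$, and we iterate.

For sharpness, take $v_j=e_j$, $W^{(h)}=\kappa W_{V,h}W_{V,h}^\top$ and $W_O=\nu I$. Use the grids above with $t_1=\dots=t_d$. Each $P_h$ is a Kronecker product, with factor $P^{(k)}$ at the coordinates of head $h$ and the uniform matrix at the others. So each layer again replaces $\xi^k$ by $\nu P^{(k)}\xi^k$, and the same limit holds. ∎

**Proof of Theorem 4(i).** Let $G=RR^\top$ and $\Pi_t=\mathrm{Sinkhorn}(tG)$ for $t\ge0$. Since $\Pi_\kappa$ is symmetric positive semidefinite,

$$
\langle A,\Pi_\kappa\rangle=\langle RSR^\top,\Pi_\kappa\rangle\ge\kappa\langle G,\Pi_\kappa\rangle .
$$

Using $\Pi_\kappa$ as a competitor in (1) gives $\langle A,P\rangle\ge V(A)\ge V(\kappa G)$.

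The function $t\mapsto V(tG)$ is convex, vanishes at zero, and has subgradient $\langle G,\Pi_t\rangle$. Write $\bar r=\bar r(X)$. Apply Lemma 2 to each column of $R$, and use the convexity of $s\rho(s)=(\sqrt{1+4s^2}-1)/2$. This yields $\langle G,\Pi_t\rangle\ge nd\,\bar r^2\rho(t\bar r^2)$. With the last inequality of (3),

$$
\langle A,P\rangle\ge\int_0^\kappa\langle G,\Pi_t\rangle\,dt\ge\frac\kappa2\,nd\,\bar r^2\rho(\kappa\bar r^2).
$$

On the other hand, $\langle A,P\rangle=\langle RW,PR\rangle\le\|W\|_2\,nd\,\bar r\;\bar r(PX)$. Combining the two bounds proves the claim. ∎

**Proof of Theorem 4(ii).** Choose $v\ne0$ with $v^\top Wv\le0$. Let $X=a\,e_1v^\top$, with $a$ chosen so that $\bar r(X)=r$. Then $XWX^\top=-b\,e_1e_1^\top$ for some $b\ge0$. By uniqueness and symmetry, $P_{11}=p$, $P_{1j}=P_{j1}=q$ and $P_{ij}=q'$ for $i,j\ge2$, where

$$
q=\frac{1-p}{n-1},\qquad q'=\frac{1-q}{n-1},\qquad \frac{pq'}{q^2}=e^{-b}\le1 .
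$$

If $p>1/n$, then $q<1/n<q'$, which contradicts the last relation. So $0<p\le1/n$. Since $Pe_1=(p-q)e_1+q\mathbf 1$, we have $\mathrm{res}(PX)=(p-q)\,\mathrm{res}(X)$. Finally, $|p-q|=(1-np)/(n-1)\le1/(n-1)$. ∎

**Proof of Theorem 4(iii).** If $W$ is symmetric positive definite, (5) shows that the rank cannot fall, and (2) shows that it cannot rise. Suppose $W$ is not of this form.

If $v^\top Wv=0$ for some $v\ne0$, then $X=e_1v^\top$ has zero logits and $P=J$, so the rank drops. Otherwise $\tau S$ is positive definite for a sign $\tau\in\{1,-1\}$.

Choose a basis that is orthonormal for $\tau S$ and puts the skew part of $W$ in its block diagonal normal form. Place a nonzero block first if there is one. Let $B\in\mathbb R^{3\times d}$ have the first three basis vectors as rows, ordered so that

$$
BWB^\top=\begin{pmatrix}\tau&\omega&0\\-\omega&\tau&0\\0&0&\tau\end{pmatrix},\qquad\omega\ge0 .
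$$

If $\tau=1$, then $W$ is not symmetric, so $\omega>0$. Write $\tau+\mathrm i\omega=ce^{\mathrm i\theta}$ with $c>0$.

There is an integer $m\ge2$ with $\tau\cos(m\theta)<0$. If $\tau=1$, then $0<\theta<\pi/2$, and the least $m$ with $m\theta>\pi/2$ works. If $\tau=-1$, use the fact that $m\theta$ returns arbitrarily close to $2\pi\mathbb Z$ for infinitely many $m$.

For $a,h>0$, define $2m$ tokens by

$$
x_j^\top=\big(a\cos\varphi_j,\ a\sin\varphi_j,\ h(-1)^j\big)\,B,\qquad\varphi_j=\frac{\pi j}m,\qquad j\in\mathbb Z/2m\mathbb Z .
$$

The three coordinate sequences are nonzero, centered and mutually orthogonal. Hence $\mathrm{res}(X)=X$ has rank three. With $b=ca^2$, the logits are

$$
A_{ij}=b\cos(\varphi_{j-i}-\theta)+\tau h^2(-1)^{j-i}.
$$

The matrix $(e^{A_{ij}})$ is circulant, so $P$ is a scalar multiple of it. The vector $\chi=((-1)^j)_j$ is an eigenvector of $(e^{A_{ij}})$ with eigenvalue

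$$
e^{\tau h^2}Z_0-e^{-\tau h^2}Z_1, \tag{9}
$$

where $Z_0$ and $Z_1$ are the sums of $e^{b\cos(\varphi_j-\theta)}$ over even and odd $j$.

The sum $\sum_j(-1)^je^{\mathrm il\varphi_j}$ equals $2m$ if $l\equiv m\pmod{2m}$, and vanishes otherwise. Expanding the exponential in powers of $b$ therefore gives

$$
Z_0-Z_1=\frac{4m}{m!}\Big(\frac b2\Big)^m\cos(m\theta)+O(b^{m+1}).
$$

So $\tau(Z_1-Z_0)>0$ for all small $a>0$, and we may set $h^2=\frac\tau2\log(Z_1/Z_0)>0$. This makes (9) vanish. Then $P\chi=0$, and $\mathrm{res}(PX)=PX$ has rank at most two. As $a\to0$ we also have $h\to0$, so the logits tend to zero. ∎

## Appendix D. Proofs for Section 4

**Proof of Theorem 5.** The argument follows the pattern of quantum union bounds (see Gao, 2015). For $0\preceq P\preceq I$ and any vectors $x,y$,

$$
|Px-y|^2\le|x-y|^2+y^\top(I-P)y. \tag{10}
$$

To see this, write $Px-y=P(x-y)-(I-P)y$. In an eigenbasis of $P$, apply $(pa-(1-p)b)^2\le pa^2+(1-p)b^2$ to each coordinate.

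By Lemma 2 and (3), $y_i^\top(I-P_i)y_i\le1/(2s_i)$. Put $\varepsilon_i=|P_i\cdots P_1y_1-y_i|$, with $\varepsilon_0=0$ and $y_0=y_1$. Then (10) gives

$$
\varepsilon_i^2\le\big(\varepsilon_{i-1}+|y_i-y_{i-1}|\big)^2+\frac1{2s_i}.
$$

Induction and the triangle inequality in $\mathbb R^2$ yield

$$
\varepsilon_t\le\sum_{i=2}^t|y_i-y_{i-1}|+\Big(\sum_{i=1}^t\frac1{2s_i}\Big)^{1/2}.
$$

The product $\Pi$ is doubly stochastic, so $\sigma_1(\Pi)=1$ and $\sigma_2(\Pi)=\|\Pi-J\|_2$. Since $y_1\perp\mathbf 1$, we get $\sigma_2(\Pi)\ge|\Pi y_1|\ge1-\varepsilon_t$. ∎

**Proof of Proposition 1.** (a) Let $v$ be a token of largest norm, and add $tv$ to every token. Up to row constants, the logits become $x_i\cdot x_j+t\,v\cdot x_j$. The quantity $v\cdot x_j$ is largest exactly when $x_j=v$. As $t\to\infty$, every row of the attention matrix $P_t$ therefore tends to the uniform distribution on those indices. Since $P_t\mathbf 1=\mathbf 1$, the output residual is $\mathrm{res}(P_tX)$, which tends to zero.

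(b) Let $n=4m+2$ and $a=3\log n$. Take $m$ copies of each corner $(\pm1,\pm1)$ and one copy of each of the two points $(\pm a,0)$. The mean is zero and $X^\top X=\mathrm{diag}(4m+2a^2,\,4m)$, so $r_1,r_2\to1$.

A corner token has logit $a$ with one of the two distant tokens, and logit at most $2$ with every corner. Its total attention to the corners is thus at most $ne^{2-a}=e^2n^{-2}$. This also bounds the absolute value of the second coordinate of its output. For the two distant tokens, that coordinate is zero by symmetry. Hence $r_2(PX)\le|PXe_2|/\sqrt n\le e^2n^{-2}$. ∎
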